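# Accurate Newton Steps and Exact Curvature Tests for Optimal Control Problems: Nested Dissection with Compressed Rational Matrices

Claude

*Autonomous unpublished manuscript*

Pantoja's algorithm finds the Newton direction of a discrete time optimal control problem, and tests the Hessian for definiteness, at a cost linear in the number of time steps. Both guarantees assume exact arithmetic.

We show that rounding error can be removed from this linear algebra at the price of logarithmic factors only. Suppose that there are $N$ steps, $p$ controls and $q$ states, and that the stagewise derivatives are given as fixed point numbers of $O(b)$ bits. A Las Vegas algorithm finds the exact determinant of the Hessian defined by these data, and its inertia if it is nonsingular, in $\tilde O(N(p+q)^\omega b)$ bit operations, where $\omega$ is a matrix multiplication exponent. Within the same bound, a Monte Carlo algorithm finds every component of the Newton direction to relative error $2^{-b}$. The bound is that of one run of Pantoja's algorithm in $b$-bit arithmetic, and no condition number enters it.

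The main tool is a compression theorem. A $k\times k$ rational matrix whose minors are $h$-bit fractions with a common denominator is a Schur complement of an integer matrix of order $O(k)$ with entries of about $h/k$ bits. This form can be maintained through block elimination at the cost of multiplying matrices with such entries.

The same method gives the inertia of a dense nonsingular symmetric matrix of order $n$ with $b$-bit integer entries in $\tilde O(n^\omega b)$ bit operations. For an integer matrix with a planar sparsity graph it gives the absolute value of the determinant in $\tilde O(n^{(\omega+1)/2}b)$, which is subquadratic in $n$.

**1. Introduction.** Controls $u_0,\dots,u_{N-1}\in R^p$ drive states $x_{i+1}=f_i(x_i,u_i)\in R^q$ from a fixed $x_0$, and the aim is to minimize $F(x_N)$. By the *stage data* at a given point we mean:

- the Jacobians $f'_{x,i}$ and $f'_{u,i}$;
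- the symmetric matrices $W_i=\bar x_{i+1}^Tf_i''$ of order $p+q$, where the $\bar x_i$ are the adjoint states;
- the terminal derivatives $F'$ and $F''$.

They determine the gradient $g$ and the Hessian $H$ through the identity

$$g^Tt+\tfrac12t^THt=F's_N+\tfrac12s_N^TF''s_N+\tfrac12\sum_{i<N}\begin{pmatrix}s_i\\t_i\end{pmatrix}^TW_i\begin{pmatrix}s_i\\t_i\end{pmatrix},\tag{1}$$

in which $s_0=0$ and $s_{i+1}=f'_{x,i}s_i+f'_{u,i}t_i$. The Newton direction is $t=-H^{-1}g$.

Pantoja [20] constructed $t$ by a stagewise recursion. Christianson [2] showed that Automatic Differentiation supplies the derivatives for $O(p+q)$ function evaluations, and that the rest costs $O((p+q)^3)$ operations per step. He also proposed the recursion as a conclusive test that $H$, or $H-\lambda I$, is positive definite. In floating point, however, the sign of a nearly singular pivot cannot be trusted. In rational arithmetic the numbers grow to order $N(p+q)b$ bits, and the cost becomes quadratic in $N$.

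Throughout, $2<\omega\le3$ is such that matrices of order $n$ over a ring can be multiplied in $O(n^\omega)$ operations. One may take $\omega=2.376$ [4]. The symbol $\tilde O$ hides powers of the logarithms of the parameters. A Las Vegas algorithm is never wrong, and its cost is an expected cost.

**Theorem 1.1.** Let every entry of the stage data be an integer multiple of $2^{-b}$ of absolute value at most $2^b$, where $b\ge\log_2(2N(p+q))$. Let $g$ and $H$ be defined exactly by (1).

(a) A Las Vegas algorithm computes $\det H$ exactly and, if it is nonzero, the numbers of positive and negative eigenvalues of $H$, in $\tilde O(N(p+q)^\omega b)$ bit operations.

(b) Suppose that $H$ is nonsingular and $\tau\ge2$. A Monte Carlo algorithm computes every component of $t$ as a floating point number, of unrestricted exponent, with relative error at most $2^{-\tau}$. It uses
$$\tilde O\big(N(p+q)^{\omega-1}((p+q)b+\tau)\big)$$
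bit operations, and fails with probability at most $(N(p+q)b)^{-c}$ for any fixed $c$.

In particular (b) gets every sign and every zero right. Pantoja's pivots need not be invertible. The theorem takes the stage data as given, and does not correct errors made in evaluating them.

For a single dense integer matrix, Storjohann [21] showed that an exact solution or determinant costs about one matrix product at the input precision. We know of no corresponding result for structured elimination.

- Nested dissection [10] with explicit rational entries gives $\tilde O(N(p+q)^{\omega+1}b)$ for (a). For planar matrices it gives $\tilde O(n^{\omega/2+1}b)$; see [24].
- Even for dense matrices, the best bound we know for the inertia goes through the characteristic polynomial, and is about $n^{2.7}b$ [14].
- For (b), exact solvers such as Dixon's [5] produce an output of length quadratic in $N$. Approximate solvers pay for the logarithm of the condition number, as in [17], and here that logarithm may be proportional to $N$.
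- Entrywise accuracy has recently been obtained for diagonally dominant M-matrices [7][11], by methods which depend on the signs of the entries.

Several earlier ideas enter the proof. Compression is an integer analogue of minimal realization for transfer functions [13]. Writing the fractional part of an inverse as an outer product, and cutting long integers into digits, are techniques from [1][21][23]. Randomization was used to simplify a Smith form in [6]. The matrix $\Gamma$ of Section 3 is the gadget basis of [19]. Section 5 uses the sampling method of [3][16], and resembles [15] in passing a few hard cases to a higher precision.

Section 2 collects the facts we need about integer matrices, and Section 3 proves the compression theorem. Section 4 applies it to determinants and inertia, and Section 5 to linear equations. Section 6 deduces Theorem 1.1 and the planar bound.

**2. Realizations.** A *realization* of a rational matrix $S$ is an integer matrix
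$$\begin{bmatrix}A&B\\C&D\end{bmatrix}\quad\text{with } A \text{ nonsingular and } S=D-CA^{-1}B .$$
The block $A$ may be empty. The *order* of the realization is its larger dimension, and its *length* is the number of bits in its largest entry.

Realizations can be combined without any arithmetic. Submatrices and transposes are immediate. A block matrix is realized by taking the direct sum of the blocks $A$ of its parts. A Schur complement of $S$ is realized by enlarging $A$. Products and inverses are the Schur complements of
$$\begin{bmatrix}I&S_2\\-S_1&0\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}S&I\\-I&0\end{bmatrix},$$
and a sum is a product of block matrices. Thus any fixed expression in realized matrices has a realization whose order is larger by a constant factor, and whose length is no larger. If this is repeated recursively, the order grows without bound. Section 3 cures that.

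Say that $S$ has *height at most* $h$ if there is a positive integer $\Delta\le2^h$ such that $\Delta$ times every minor of $S$ is an integer of absolute value at most $2^h$. By Hadamard's inequality, an integer matrix of order $n$ with $\beta$-bit entries has height $O(n(\beta+\log n))$.

Height does not increase on passing to a submatrix or a Schur complement. Nor does it increase on passing from $[A\ B]$ to $A^{-1}B$, or in the transposed operation. In each of the last three cases, every new minor is, up to sign, an old minor divided by $\det A$, and $\Delta|\det A|$ serves as the new $\Delta$.

We use the following published results.

(F1) Integer multiplication, division and extended gcd have cost $\tilde O(\beta)$ on $\beta$-bit numbers [9]. Over a field, the inverse of a matrix, and its first maximal independent sets of rows and of columns, can be found in $O(n^\omega)$ operations [12].

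(F2) A nonsingular integer system of order $n$ with $\beta$-bit entries can be solved exactly, by a Las Vegas algorithm, in $\tilde O(n^\omega\beta)$ bit operations [21].

(F3) The rank of an integer matrix of order $n$ with $\beta$-bit entries can be found, by a Las Vegas algorithm, in $\tilde O(n^\omega\beta)$ bit operations [22].

**Proposition 2.1.** Given a realization of $S$ of order $n$ and length $\beta$, each of the following can be computed in $\tilde O(n^\omega\beta)$ expected bit operations:

(a) the rank of $S$;

(b) the exact product $Sy$, for an integer vector $y$ with entries of $O(n\beta)$ bits;

(c) $S$ modulo $\pi^e$, for a prime $\pi\nmid\det A$ with $e\log\pi=\tilde O(\beta)$.

*Proof:* For (a), subtract the order of $A$ from the rank of the realization.

For (b), put $X=2^\beta$. Then $y$ is a matrix of signed base $X$ digits times the vector $(1,X,X^2,\dots)^T$ with $O(n)$ entries. The latter solves a bidiagonal system with entries $1$ and $-X$. So the column $Sy$ has a realization of order $O(n)$ and length $O(\beta)$. In that realization, $Sy$ is the lower part of the solution of
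$$\begin{bmatrix}A&0\\C&I\end{bmatrix}z=\begin{bmatrix}B\\D\end{bmatrix},$$
and (F2) applies.

For (c), invert $A$ modulo $\pi$ and lift the inverse by Newton's iteration. QED

We write $\operatorname{sig}$ for the number of positive eigenvalues less the number of negative ones. The following familiar fact will be used twice.

**Proposition 2.2.** Let $Q(y,r)$ be a quadratic form, and let $r,\lambda\in R^d$. The form $Q(y,r)+2\lambda^Tr$ has the same signature as $Q(y,0)$, and $(-1)^d$ times its determinant.

*Proof:* Write $Q(y,r)-Q(y,0)=2r^T\ell(y,r)$ with $\ell$ linear. Replacing $\lambda$ by $\lambda+\ell$ is a change of variables of determinant one, and it splits off $d$ hyperbolic planes. QED

**3. Compression.** Let $S$ have at most $k$ rows and columns and height at most $h$, where $h\ge\max(k,2)$. Written out in full, $S$ may occupy $k^2h$ bits. We call a realization of $S$ *$(k,h)$-compact* if it has order $O(k)$ and length $O(h/k+\log h)$. Such a realization occupies only $\tilde O(kh)$ bits.

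The idea is to write the graph of $S$ in random coordinates. This has two effects at once: the entries become bounded, and their fractional parts become an outer product. An outer product of fractions can be realized using digits alone.

**Algorithm 3.1.** (Compression) We start with any realization of $S$, padded with zeros so that $S$ is $k\times k$. Let $M=c_0h^4$, where $c_0$ is a large absolute integer constant. Let $X$ be the least power of two exceeding $2^{h/k}\cdot2kM$.

*Step 1.* Choose a $k\times2k$ matrix $G$ with independent entries uniform in $\{1,\dots,M\}$. Put $\hat S=\binom IS$. If $G\hat S$ is singular, restart. Otherwise form a realization of
$$R=\binom{R_1}{R_2}=\hat S(G\hat S)^{-1},\qquad\text{so that } S=R_2R_1^{-1}.$$

*Step 2.* Compute the last column $v$ of $R$ exactly. Let $\delta$ be its least common denominator, and put $\bar v=\delta v$. Find an integer vector $r$ with entries in $[0,\delta)$ such that $r^T\bar v\equiv1 \pmod\delta$. Compute $u^T=\delta r^TR$ exactly, and restart if it is not integral. Reduce the entries of $u$ and $\bar v$ modulo $\delta$, into $[0,\delta)$.

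*Step 3.* Expand in base $X$:
$$\delta=\sum_{j=0}^{k-1}\delta_jX^j,\qquad \bar v_i=\sum_{j=0}^{k-1}V_{ij}X^j .$$
Define $k\times k$ matrices
$$\Gamma=\begin{bmatrix}X&-1&&\\&\ddots&\ddots&\\&&X&-1\\\delta_0&\cdots&\cdots&\delta_{k-1}\end{bmatrix},\qquad Y_{jl}=\operatorname{frac}(X^ju_l/\delta)\quad(0\le j<k).$$
Compute the integer matrix $U=\Gamma Y$ from the digits of the fractions $u_l/\delta$, without forming $Y$.

*Step 4.* Choose a small random prime $\pi$ and the least power $\pi^e>2(kX+1)$. Compute $R-V\Gamma^{-1}U$ modulo $\pi^e$, and let $Z$ be the matrix of residues of least absolute value. Restart if $\pi$ divides the determinant of the block to be inverted, or if an entry of $Z$ exceeds $kX+1$ in absolute value.

*Step 5.* Test whether $R-Z-V\Gamma^{-1}U$ has rank zero, and restart if not. Return the realization of $R_2R_1^{-1}$ built from $R=Z+V\Gamma^{-1}U$.

STOP

**Proposition 3.2.** With probability at least $1/10$, the matrix $R$ of Step 1 exists and has the following two properties.

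(i) Every entry has absolute value at most one.

(ii) $R-vu_0^T$ is integral for some integer vector $u_0$.

Whenever $R$ exists, $\delta<X^k$.

*Proof:* Let $L$ be the lattice of integer vectors in the column space of $\hat S$, and let the columns of $E$ be a basis of $L$. The maximal minors of $E$ are coprime, and are proportional to those of $\hat S$. The latter are, up to sign, the minors of $S$ together with $1$. Hence the maximal minors of $E$ are at most $2^h$ in absolute value.

Put $P=GE$, so that $R=EP^{-1}$. By the Cauchy–Binet formula, $|\det P|\le2^h(2kM)^k<X^k$. Since $\delta$ divides $\det P$, the last assertion follows.

The determinant of $P$ is a nonzero polynomial of degree $k$ in the entries of $G$, so it vanishes with probability at most $k/M$. As a function of the single entry $G_{ji}$ it has the form $aG_{ji}+a'$, and differentiation gives
$$R_{ij}=\frac{a}{aG_{ji}+a'} .$$
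This exceeds one in absolute value for at most two integers $G_{ji}$. So $P$ is singular, or (i) fails, with probability at most $(k+4k^2)/M$.

For (ii), call $i$ *good* if the first $i$ rows of $P$ map $Z^k$ onto $Z^i$. Suppose that $k-1$ is good. Then for every $j$ there is an integer vector $y$ such that $e_j-Py$ is an integer multiple of $e_k$. Multiplying by $R$, and using $RP=E$, shows that column $j$ of $R$ differs from an integer multiple of $v$ by an integer vector. This is (ii).

It remains to bound the probability that $i$ is not good, given that $i-1$ is good, for $1\le i\le k-1$. Let $L'$ consist of the vectors of $L$ annihilated by the first $i-1$ rows of $G$. It has rank $d=k-i+1\ge2$. It contains every integer vector of its real span, so a basis of $L'$ remains independent modulo every prime. Let $\gamma$ be row $i$ of $G$. Then $i$ fails to be good exactly when some prime $\pi$ divides $\gamma x$ for all $x\in L'$. Call such a prime bad.

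For a given $\pi$, badness imposes $d$ independent linear conditions on $\gamma$ modulo $\pi$. Once the other entries are fixed, these prescribe the residues of $d$ suitable entries. So
$$\Pr(\pi\text{ is bad})\le(\lceil M/\pi\rceil/M)^d\le(1/\pi+1/M)^d .\tag{2}$$
Sum this over all $d\ge2$ and all primes $\pi\le M$. The result is at most
$$\sum_\pi\frac1{\pi(\pi-1)}+O\Big(\frac{\log M}M\Big)<0.85+O\Big(\frac{\log M}M\Big).$$
Here the primes $2,3,5,7$ contribute less than $0.75$, and all the integers from $11$ onwards contribute $0.1$.

Now consider primes $\pi>M$. The lattice $L'$ is the integer kernel of a matrix with $2k$ columns and entries bounded by $\max(2^h,M)$. By Cramer's rule it contains independent vectors $x,x'$ with entries of $h'=O(k(h+\log M))$ bits. Choose $a$ with $x_a\ne0$, and put $x''=x_ax'-x'_ax$. This is a nonzero vector of $L'$ whose entry $a$ vanishes.

At most $h'$ primes divide $x_a$, and by (2) each of those exceeding $M$ is bad with probability at most $1/M$. Any other bad prime must divide $\gamma x''$. This number does not depend on $\gamma_a$. It is zero with probability at most $1/M$, and otherwise it has $O(h')$ prime factors. For each such factor $\pi>M$ with $\pi\nmid x_a$, at most one value of $\gamma_a$ makes $\pi$ divide $\gamma x$.

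Hence primes above $M$ contribute $O(h'/M)$ for each row. Since $k\le h$, all the terms other than $0.85$ total less than $0.05$ when $c_0$ is large. QED

**Proposition 3.3.** (Compression theorem) Let $S$ have at most $k$ rows and columns and height at most $h$, where $h\ge\max(k,2)$. Given a realization of $S$ of order at most $n$, where $n\ge k$, and of length $\beta$, Algorithm 3.1 returns a $(k,h)$-compact realization in
$$\tilde O\big(n^\omega(\beta+h/k)\big)$$
expected bit operations. The constants in the order and length of the output are absolute, and do not depend on the input realization.

*Proof:* The first $k-1$ rows of $\Gamma$ have kernel spanned by $(1,X,\dots,X^{k-1})^T$, and the last row takes this vector to $\delta$. So $\Gamma$ is nonsingular.

For $j<k-1$, the entry $U_{jl}=XY_{jl}-Y_{j+1,l}$ is a base $X$ digit of $u_l/\delta$. The last entry of column $l$ is $\sum_j\delta_jY_{jl}$. It is congruent modulo one to $\delta u_l/\delta$, so it is an integer, and it lies in $[0,kX)$. Replacing each $Y_{jl}$ by its first two digits changes this sum by at most $k/X<1/2$, so it can be found by rounding. Thus $U$ is obtained from $k$ long divisions and $O(k^2)$ short operations.

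The matrices $\Gamma,U,V,Z$ all have entries of $O(\log X)=O(h/k+\log h)$ bits, and Step 5 verifies the answer. So any output is correct and compact.

Suppose that (i) and (ii) of Proposition 3.2 hold. Then $\delta r^TR$ is integral, and is congruent modulo $\delta$ to $(r^T\bar v)u_0^T$, hence to $u_0^T$. Therefore, modulo one,
$$(VY)_{il}\equiv\sum_jV_{ij}X^ju_l/\delta=\bar v_iu_l/\delta\equiv R_{il}.$$
So $R-VY=R-V\Gamma^{-1}U$ is an integer matrix. By (i), its entries are at most $kX+1$ in absolute value. Step 4 finds it whenever $\pi$ does not divide a certain nonzero integer of $\tilde O(n(\beta+h/k))$ bits. A random prime of logarithmic length meets this condition with probability at least $1/2$. The expected number of trials is therefore bounded.

Each trial uses Proposition 2.1 a bounded number of times, on realizations of order $O(n)$ and length $O(\beta+\log X)$. Part (b) applies to $r$ because $\delta<X^k$. The vector $r$ exists because $\delta$ and the entries of $\bar v$ have no common factor. Finding $\delta$ and $r$ takes $O(k)$ gcds and multiplications. QED

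We shall use this result in the following form. Suppose that a matrix of height at most $h$ is given by a fixed expression in matrices with $(O(k),h)$-compact realizations. Then a $(k,h)$-compact realization of it can be found in $\tilde O(k^{\omega-1}h)$ operations, provided its dimensions are at most $k$. We shall always bound heights from the original problem, so no constant factors accumulate in a recursion.

**4. Determinant and Inertia.** We begin with a single matrix.

**Algorithm 4.1.** (Exact pivots) We start with a $(k,h)$-compact realization of a nonsingular symmetric matrix $S$ of order $k$.

*Step 1.* Choose a unit lower triangular matrix $T$ whose entries below the diagonal are independent and uniform in $\{1,\dots,4k^2\}$. Replace $S$ by $T^TST$.

*Step 2.* If the current matrix has order one, compute its entry exactly. Otherwise split it into halves. If the leading block is singular, restart from Step 1. If not, compress the leading block and its Schur complement, and apply Step 2 to each.

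*Step 3.* Return the product of the $k$ numbers found, and the sum of their signs.

STOP

**Proposition 4.2.** Algorithm 4.1 returns $\det S$ and $\operatorname{sig}S$ in $\tilde O(k^{\omega-1}h)$ expected bit operations. In particular, the inertia of a nonsingular symmetric matrix of order $n$ with $b$-bit integer entries can be found in $\tilde O(n^\omega b)$ expected bit operations.

*Proof:* The $j$-dimensional subspaces on which $S$ is nondegenerate form a nonempty open set. The spans of the first $j$ columns of real unit lower triangular matrices form a dense set. So the leading minor of $T^TST$ of order $j$ is a nonzero polynomial in $T$, of degree at most $2j$. All $k$ leading minors are therefore nonzero with probability at least $1/2$. In that case Step 2 finds the pivots of the $LDL^T$ factorization, and Sylvester's law gives the signature.

By Cauchy–Binet, $T^TST$ has height at most $h'=h+O(k\log k)$. Every matrix in the recursion is a submatrix of one of its Schur complements, and so has height at most $h'$. Depth $j$ has at most $2^j$ matrices of order at most $\lceil k/2^j\rceil$. By Proposition 3.3 it costs
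$$\tilde O\big(2^j(k/2^j)^{\omega-1}h'\big)=\tilde O(k^{\omega-1}h).$$
The partial products in Step 3 are leading minors, so that step costs $\tilde O(kh)$. QED

**Notation.** An *assembly tree of width $w$* describes a symmetric integer system $K\xi=c$ as a sum of $N$ elements:
$$K=\sum_eK_e,\qquad c=\sum_ec_e .$$
Each symmetric $K_e$ and each $c_e$ is supported on a set $I_e$ of at most $w$ indices, and these sets cover all the indices. The elements are the leaves of a binary tree of depth $O(\log N)$. Their entries are integers bounded by $2^b$, where $b\ge\log_2(2Nw)$.

For a node $\nu$, let $K_\nu$, $c_\nu$ and $I_\nu$ be the sums and the union over the $\ell_\nu$ leaves below it. The *boundary* $\partial_\nu$ consists of the indices of $I_\nu$ which also belong to some other leaf. We require $|\partial_\nu|\le w$. The root has empty boundary.

Let $E_\nu$ extend a vector on $\partial_\nu$ by zeros to $I_\nu$. We shall choose diagonal matrices $\Lambda_\nu$ on $\partial_\nu$ so that
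$$\tilde K_\nu=K_\nu+E_\nu\Lambda_\nu E_\nu^T$$
is nonsingular, and we put
$$\Psi_\nu=\tilde K_\nu^{-1}\,[\,c_\nu\ \ E_\nu\,].$$
This matrix has at most $w+1$ columns. We write $\Psi_\nu[Q]$ for its rows with indices in $Q$.

Let $\nu$ have children $1$ and $2$, with $\tilde K_1$ and $\tilde K_2$ nonsingular. Put
$$\tilde K_*=\tilde K_1\oplus\tilde K_2,\qquad E_*=E_1\oplus E_2,\qquad c_*=\binom{c_1}{c_2}.$$
The set $\Omega=\partial_1\cup\partial_2$ contains both $\partial_\nu$ and $I_1\cap I_2$. Let $J$ list the restrictions of a vector on $\Omega$ to $\partial_1$ and to $\partial_2$. Put $\Theta=\Lambda_\nu-\Lambda_1-\Lambda_2$, with each term extended by zeros to $\Omega$.

For a scalar $\zeta$ and a vector $\phi$ on $\partial_\nu$, the system $\tilde K_\nu\eta=\zeta c_\nu+E_\nu\phi$ is equivalent to
$$\begin{bmatrix}\tilde K_*&E_*&0\\E_*^T&0&-J\\0&-J^T&\Theta\end{bmatrix}\begin{bmatrix}\eta_*\\\lambda\\y\end{bmatrix}=\begin{bmatrix}\zeta c_*\\0\\\phi\end{bmatrix}.\tag{3}$$
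Here $\eta_*$ lists the restrictions of $\eta$ to $I_1$ and $I_2$, the vector $y$ is its restriction to $\Omega$, and $\phi$ is extended by zeros. Eliminating $\eta_*$ leaves
$$\Phi_\nu\binom\lambda y=\binom{-\zeta E_*^T\tilde K_*^{-1}c_*}{\phi},\qquad\Phi_\nu=\begin{bmatrix}-E_*^T\tilde K_*^{-1}E_*&-J\\-J^T&\Theta\end{bmatrix}.\tag{4}$$
The blocks of (4) which involve $\tilde K_*^{-1}$ are read from $\Psi_1[\partial_1]$ and $\Psi_2[\partial_2]$.

Apply Proposition 2.2 to the matrix of (3), with $r=E_*^T\eta_*-Jy$ taking the place of the boundary entries of $\eta_*$. Comparing the result with the elimination just performed gives
$$\begin{aligned}\det\tilde K_\nu&=(-1)^{|\partial_1|+|\partial_2|}\det\tilde K_1\,\det\tilde K_2\,\det\Phi_\nu,\\ \operatorname{sig}\tilde K_\nu&=\operatorname{sig}\tilde K_1+\operatorname{sig}\tilde K_2+\operatorname{sig}\Phi_\nu .\end{aligned}\tag{5}$$

When $\Phi_\nu$ is nonsingular, let $T_\mu$, for $\mu=1,2$, be the matrix of the map $(\zeta,\phi)\mapsto(\zeta,-\lambda_\mu)$ defined by (4). The first block row of (3) gives
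$$\Psi_\nu[Q]=\Psi_\mu[Q]\,T_\mu\qquad\text{for }Q\subseteq I_\mu .\tag{6}$$

The entries of $\Lambda_\nu$ will lie in $\{1,\dots,2w\}$. The matrices $[\tilde K_\nu\ c_\nu\ E_\nu]$ and (3) then have order $O(\ell_\nu w)$ and entries of $O(b)$ bits. So $\Psi_\nu$ and $\Phi_\nu$ have height at most
$$h_\nu=c_1\ell_\nu wb$$
for a constant $c_1$.

**Algorithm 4.3.** (Nested dissection with compression) Visit the nodes from the leaves upwards, and at each node $\nu$ proceed as follows.

*Step 1.* Test whether $K_\nu$ has a nonzero null vector vanishing on $\partial_\nu$. If it has, report that $K$ is singular and stop.

*Step 2.* Choose the diagonal entries of $\Lambda_\nu$ independently and uniformly from $\{1,\dots,2w\}$, repeating until $\tilde K_\nu$ is nonsingular.

*Step 3.* Find $\det\tilde K_\nu$ and $\operatorname{sig}\tilde K_\nu$. At a leaf apply Algorithm 4.1 directly. Elsewhere apply it to $\Phi_\nu$ and use (5).

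*Step 4.* Form a realization of $\Psi_\nu[\partial_\nu]$, directly at a leaf and from (6) elsewhere. Compress it with parameters $(w+1,h_\nu)$.

STOP

**Proposition 4.4.** Given an assembly tree of width $w$, Algorithm 4.3 either correctly reports that $K$ is singular, or returns $\det K$ and $\operatorname{sig}K$. Its expected cost is $\tilde O(Nw^\omega b)$ bit operations.

*Proof:* A vector found in Step 1, extended by zeros, is a null vector of $K$. At the root the test is precisely the test for singularity, and $\tilde K_\nu=K$.

Suppose that Step 1 finds no such vector. If $(K_\nu+\sqrt{-1}\,E_\nu E_\nu^T)\eta=0$, then multiplying by $\eta^*$ and taking the imaginary part gives $E_\nu^T\eta=0$. Hence $K_\nu\eta=0$, and so $\eta=0$. Thus $\det\tilde K_\nu$ is a nonzero polynomial in $\Lambda_\nu$, of degree at most $w$. Each trial in Step 2 succeeds with probability at least $1/2$.

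At an internal node, (3) and (4) identify the null vectors of $\tilde K_\nu$ with those of $\Phi_\nu$. So Step 2 is a rank test on $\Phi_\nu$. Step 1 is a rank test on $\Phi_\nu$ with $\Lambda_\nu=0$, augmented by rows which select the entries of $y$ in $\partial_\nu$.

All the matrices used at $\nu$ are fixed expressions in those stored at its children, or in the element itself at a leaf. By Propositions 2.1, 3.3 and 4.2, the node costs $\tilde O(w^{\omega-1}h_\nu)=\tilde O(\ell_\nu w^\omega b)$. Finally $\sum_\nu\ell_\nu=O(N\log(2N))$. QED

**5. Solving to Relative Accuracy.** Suppose now that $K$ is nonsingular and that Algorithm 4.3 has been run. The exact solution $\xi$ is too long to write down, so we seek the leading digits of each component. A *$\rho$-bit approximation* is a floating point number with at most $\rho+2$ significant bits and relative error at most $2^{-\rho}$.

The equations with indices in $I_\nu\setminus\partial_\nu$ involve only leaves below $\nu$. So the restriction of $\xi$ to $I_\nu$ equals $\Psi_\nu\binom1\phi$ for some $\phi$. Consequently *every linear relation among the rows of $\Psi_\nu$ holds among the corresponding components of $\xi$*. By (6), it also holds among the same rows at every ancestor of $\nu$.

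We shall express each component in terms of others which are not much larger, so that cancellation is limited. Those others may differ enormously in size, and we first deal with that difficulty.

**Proposition 5.1.** Let $\alpha$ have a $(k,h)$-compact realization, and suppose that its pattern of zeros is known. Let $z$ be a vector of floating point numbers with at most $\rho+2$ significant bits and exponents of logarithmic length. Put
$$m_i=\max\{|z_j|:\alpha_{ij}\ne0\},$$
with $m_i=0$ if the set is empty. Then numbers $y_i$ with $|y_i-(\alpha z)_i|\le2^{-\rho}m_i$ can be found, for all $i$ together, in $\tilde O(k^{\omega-1}(h+\rho))$ expected bit operations.

*Proof:* Put $y_i=0$ if $m_i=0$, and ignore columns with $z_j=0$. Let $W=\rho+h+\lceil\log_2k\rceil+2$. Place column $j$ in bin $a$ if $2^{aW}\le|z_j|<2^{(a+1)W}$, and place row $i$ in the bin containing $m_i$.

A row in bin $a$ has zeros in all columns of higher bins. The columns of bins below $a-1$ contribute to it at most $k2^h2^{-W}m_i\le2^{-\rho-2}m_i$. So it is enough to perform one *task* for each bin $a$ which contains a row: multiply the rows of bin $a$, restricted to the columns of bins $a$ and $a-1$, exactly by the corresponding part of $z$, and then round. That part of $z$ is a power of two times an integer vector with entries of $O(W)$ bits.

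Define the weight of a task to be its number of rows plus its number of columns. The total weight is at most $3k$.

Suppose that we have a list of tasks of total weight at most $\sigma$, and a $(\sigma,3h)$-compact realization of the submatrix on their rows and columns. Choose a task such that those before it, and those after it, each have total weight at most $\sigma/2$. Perform this task by Proposition 2.1(b). For each of the two remaining lists, if it is nonempty, compress its submatrix with parameters $(\lfloor\sigma/2\rfloor,3h)$ and recurse.

The work outside the recursion is $\tilde O(\sigma^{\omega-1}W)$. Since $\omega\ge2$, each of the $O(\log(2k))$ levels costs $\tilde O(k^{\omega-1}W)$. QED

Fix $\tau\ge2$. Put $\gamma_\nu=h_\nu+\lceil\log_2(w+1)\rceil+8$. Define the working precision at $\nu$ by $\rho_\nu=\gamma_\nu+\tau$ at a leaf, and by $\rho_\nu=\gamma_\nu+\max(\rho_1,\rho_2)$ elsewhere. Then $\rho_\nu=\tau+\tilde O(h_\nu)$.

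Suppose that $\tau$-bit approximations $\hat\xi_j$ are known for all $j$ in a set $\mathcal S$. Order $\mathcal S$ by increasing $|\hat\xi_j|$, breaking ties by index. Let $B_\nu$ be the first maximal independent set of rows of $\Psi_\nu[\mathcal S\cap I_\nu]$ in this order. Since relations persist at ancestors, $B_\nu$ can be selected from $B_1\cup B_2$.

Given $\rho_\nu$-bit approximations $z_j$ to $\xi_j$ for $j\in B_\nu$, we *test* a set of indices $i\in I_\nu$ as follows. Reject $i$ if its row is not in the span of $\Psi_\nu[B_\nu]$. Write the remaining rows as $\alpha\Psi_\nu[B_\nu]$, and apply Proposition 5.1 with precision $\rho_\nu$. Accept $i$ if $|y_i|\ge m_i/4$, and otherwise reject it.

To obtain $\alpha$, restrict to columns on which $\Psi_\nu[B_\nu]$ is square and nonsingular, and multiply the tested rows by the inverse of that block. By Section 2, $\alpha$ has height at most $h_\nu$.

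**Proposition 5.2.** (a) If $i$ is accepted and $\rho\le\rho_\nu-\gamma_\nu$, then $y_i$, rounded to $\rho+2$ significant bits, is a $\rho$-bit approximation to $\xi_i$.

(b) If row $i$ of $\Psi_\nu$ lies in the span of the rows $j\in\mathcal S\cap I_\nu$ with $|\xi_j|\le|\xi_i|$, then $i$ is accepted.

*Proof:* We have $\xi_i=\sum_j\alpha_{ij}\xi_j$, with at most $w+1$ terms and $|\alpha_{ij}|\le2^{h_\nu}$. Hence
$$|y_i-\xi_i|\le(w+1)2^{h_\nu+2-\rho_\nu}m_i\le2^{\gamma_\nu-6-\rho_\nu}m_i\le m_i/64 .$$
If $m_i=0$ then $y_i=\xi_i=0$, and both claims hold. Otherwise acceptance implies $|\xi_i|\ge m_i/8$. The relative error of $y_i$ is then at most $2^{-\rho-3}$, which gives (a).

For (b), each of the rows $j$ lies in the span of the rows $l\in B_\nu$ with $|\hat\xi_l|\le|\hat\xi_j|$. These satisfy $|\xi_l|\le\frac53|\xi_j|\le\frac53|\xi_i|$. Coordinates in a basis are unique, so only such $l$ have $\alpha_{il}\ne0$. Thus $m_i\le3|\xi_i|$, and $|y_i|\ge m_i/3-m_i/64\ge m_i/4$. QED

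**Algorithm 5.3.** (Solution by sampling)

*Step 1.* Let $\mathcal S_0$ contain all the indices. Form $\mathcal S_{j+1}$ by retaining each member of $\mathcal S_j$ independently with probability $1/2$, until the set is empty. For $j$ decreasing from the last nonempty set to $0$, perform Steps 2 to 4 with $\mathcal S=\mathcal S_{j+1}$. We assume that $\tau$-bit approximations are available on $\mathcal S$.

*Step 2.* From the leaves upwards, find each $B_\nu$. Use (6) to obtain and store compact realizations of the rows from which it is selected.

*Step 3.* At the root, $\Psi_\nu$ is the single column $\xi$, so compute $\Psi_\nu[B_\nu]$ exactly and round it. From the root downwards, test $B_1\cup B_2$ at each internal node. This supplies each child $\mu$ with $\rho_\mu$-bit approximations on $B_\mu$.

*Step 4.* From the leaves upwards, process the indices of $\mathcal S_j\setminus\mathcal S$. A leaf tests those which it contains, and any other node except the root tests those rejected by its children. Record a $\tau$-bit approximation for each accepted index. Pass the rejected indices to the parent, with a compact realization of their rows. At the root, compute the survivors exactly and round them.

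STOP

**Proposition 5.4.** Given an assembly tree of width $w$ with $K$ nonsingular, Algorithm 5.3 finds $\tau$-bit approximations to all components of $K^{-1}c$ in $\tilde O(Nw^{\omega-1}(wb+\tau))$ bit operations. It fails with probability at most $(Nwb)^{-\kappa}$, for any fixed $\kappa$.

*Proof:* Every index tested in Step 3 belongs to $\mathcal S$, so it is accepted by Proposition 5.2(b). Part (a) then gives the required precision in Steps 3 and 4. Nonzero components of $\xi$ lie between $2^{-h}$ and $2^h$, where $h$ is the height bound at the root, so all exponents have logarithmic length.

We next bound the number of indices rejected at a node $\nu$ in round $j$. Condition on $\mathcal S_j$, and go through $\mathcal S_j\cap I_\nu$ in order of increasing $|\xi_i|$. Call $i$ *new* if its row is not in the span of the earlier rows retained in $\mathcal S_{j+1}$. By Proposition 5.2(b), every rejected index is new.

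Each new index is retained with probability $1/2$, independently of the earlier choices, and when it is retained the rank increases. The rank cannot exceed $w+1$. So if there are more than $m\ge4(w+1)$ new indices, then $m$ fair coins have shown at most $m/4$ heads. This has probability at most $e^{-m/8}$.

Take $m=O(w+\log(Nwb))$. Except with the permitted probability, there are $O(\log(Nwb))$ rounds, and no node rejects more than $m$ indices in any of them.

It follows that every matrix handled at $\nu$ has dimensions $\tilde O(w)$. Those which we compress have height at most $h_\nu$, since they are submatrices of $\Psi_\nu$ or coefficient matrices $\alpha$. We may enlarge $c_1$ so that $h_\nu$ exceeds these dimensions. Each such matrix is a fixed expression in compactly realized matrices, by (4) and (6). Propositions 3.3 and 5.1 bound the cost of the node by $\tilde O(w^{\omega-1}(h_\nu+\rho_\nu))$ per round. Summing over nodes and rounds gives the stated total.

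It remains to explain how we select independent rows and columns, and find the zero patterns of $\alpha$ and of $\Psi_\nu[Q]-\alpha\Psi_\nu[B_\nu]$ for a tested set $Q$. Each such computation is done modulo a fresh random prime, using Proposition 2.1(c) and (F1). Its result is correct unless the prime divides one of polynomially many nonzero integers of polynomial length. These are the determinant of the realizing block, and the numerators and denominators of the relevant entries and minors. Primes of $O(\log(Nwb))$ bits therefore make the total probability of error as small as required.

Finally, restart each Las Vegas subroutine whenever it exceeds twice its expected time bound, and abandon the run if the overall budget is exceeded. A further logarithmic factor in the budget makes this event sufficiently unlikely. QED

**6. Control Problems and Other Sparse Systems.**

*Proof of Theorem 1.1:* Treat $s_1,\dots,s_N$ as unknowns, and put $r_{i+1}=f'_{x,i}s_i+f'_{u,i}t_i-s_{i+1}$. Introduce multipliers $\lambda_1,\dots,\lambda_N\in R^q$. Let $K$ be the matrix of the quadratic form
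$$s_N^TF''s_N+\sum_{i<N}\Big[\begin{pmatrix}s_i\\t_i\end{pmatrix}^TW_i\begin{pmatrix}s_i\\t_i\end{pmatrix}+2\lambda_{i+1}^Tr_{i+1}\Big].$$
The change of variables from $(t,s,\lambda)$ to $(t,r,\lambda)$ has determinant $\pm1$. By (1) and Proposition 2.2,
$$\det K=(-1)^{Nq}\det H,\qquad\operatorname{sig}K=\operatorname{sig}H .$$
Let $c$ equal $-F'^T$ in the position of $s_N$ and zero elsewhere. Then $K\xi=c$ is the stationarity condition for (1) subject to $r=0$. So the $t$ part of $\xi$ is the Newton direction.

Make one element for each time step, attaching the terminal terms to the last, and bisect the time interval recursively. Each element involves at most $p+3q$ unknowns, and each boundary consists of at most two of the vectors $s_i$. After multiplication by $2^b$, the entries are integers of $O(b)$ bits. Propositions 4.4 and 5.4 now apply with $w=p+3q$. QED

Subtracting a scalar $\lambda$ from the diagonal of the control block of each $W_i$ replaces $H$ by $H-\lambda I$. So for any $\lambda$ in the same fixed point format, the eigenvalue test proposed in [2] can be carried out without possibility of error, for the given stage data, at the cost in Theorem 1.1(a).

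Neither proposition depends on the tree being a subdivision of time.

**Proposition 6.1.** Let $A$ and $c$ be an integer matrix and vector of order $n$ with $b$-bit entries, where $b\ge\log_2(2n)$. Suppose that the graph joining $i\neq j$ whenever $A_{ij}$ or $A_{ji}$ is nonzero is planar. Then $\tilde O(n^{(\omega+1)/2}b)$ bit operations suffice for each of the following:

(a) to find $|\det A|$ exactly, by a Las Vegas algorithm;

(b) to find the inertia of $A$, by a Las Vegas algorithm, if $A$ is symmetric and nonsingular;

(c) to find every component of $A^{-1}c$ to relative error $2^{-b}$, with failure probability at most $n^{-\kappa}$ for any fixed $\kappa$, if $A$ is nonsingular.

If instead $A$ has half-bandwidth $w$, where $1\le w\le n$, the same statements hold with the bound $\tilde O(nw^{\omega-1}b)$.

*Proof:* A planar graph on $m$ vertices has a separator of size $O(\sqrt m)$ which leaves at most $2m/3$ vertices on each side, and it can be found in linear time [18]. Split recursively, including the separator in both pieces, until the pieces have $O(\sqrt n)$ vertices. There are then $O(\sqrt n)$ pieces [8], and the depth is $O(\log n)$.

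Assign each nonzero entry to one piece containing its indices. The boundary of a node lies within the separators of its ancestors, whose sizes sum to $O(\sqrt n)$. For symmetric $A$ this is an assembly tree with $N$ and $w$ both $O(\sqrt n)$. For a band matrix use instead $O(n/w)$ overlapping intervals of $2w$ indices.

For unsymmetric $A$, double each index and take
$$K=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$$
with right hand side $\binom c0$. Then $|\det K|=(\det A)^2$, and the lower half of the solution is $A^{-1}c$. QED

For example, by Kirchhoff's theorem, the spanning trees of a simple planar graph on $n$ vertices can be counted exactly in $O(n^{1.69})$ expected bit operations.

**7. Conclusions.** For stage data in fixed point form, an exact test of second order sufficiency, and a Newton direction accurate in every component, cost no more than Pantoja's algorithm in working precision, up to logarithmic factors. This holds in the horizon, the dimensions and the word length simultaneously.

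The reason is that exact elimination does not need to write out its Schur complements. A Schur complement of order $w$ which summarizes $\ell$ elements may have entries of order $\ell wb$ bits. It nevertheless has a realization with entries of $O(\ell b)$ bits, apart from a logarithmic term, and that realization is cheap to find.

The algorithms are randomized, and the one for the Newton direction has a small probability of error. We have made no attempt to reduce the logarithmic factors, and we claim nothing about practical speed. It would be useful to know whether compression can be made deterministic, and whether the feedback matrices used in differential dynamic programming can all be found to relative accuracy within the same bound.
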